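# One angle determines the detection rate of log-concave alternatives on high-dimensional hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Pham measure the departure of a distribution on $\mathbb S^{p-1}$ from uniformity by the Kolmogorov distance $d$ between the laws of a single inner product. They found that $d\asymp 1/n$ is the detection boundary in three parametric models and conjectured that this holds much more broadly. We prove a nonparametric form of the conjecture for sample sizes below the dimension. The alternative is the direction of an arbitrary log-concave vector, with unknown orientation. No smoothness, symmetry or independence of coordinates is assumed. If $n\Lambda^2\le p^{1-\varepsilon}$, where $\Lambda$ is the largest normalized second moment, then the power of any test exceeds its size by at most $C_\varepsilon(nd+1/p)$. Without any condition on $\Lambda$, the sample complexity lies between $p^{-o(1)}\min(p,1/d)$ and $C/d$, and the cap at $p$ is necessary. As a consequence, the angles between $p^{1-\varepsilon}$ random points of any symmetric isotropic convex body are, in total variation, asymptotically those of uniform directions.

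## 1 Introduction

Which features of a high-dimensional distribution are visible in a sample smaller than the dimension? Uniformity testing gives a clean version of this question. We observe i.i.d. points $X_1,\dots,X_n$ from a law $\mu$ on $\mathbb S^{p-1}$ and test

$$H_0:\mu=\mu_0\qquad\text{against}\qquad H_1:\mu\ne\mu_0,$$

where $\mu_0$ is the uniform law. Jiang and Pham [2025] introduced the distance

$$d=d(\mu,\mu_0)=\sup_t\big|\mathbb P_\mu(X_1^\top X_2\le t)-\mathbb P_{\mu_0}(X_1^\top X_2\le t)\big|.$$

They showed that a Kolmogorov–Smirnov test on the pairwise inner products is consistent whenever $nd\to\infty$. In three models, separate calculations showed that no test improves on this rate. They conjectured that the same holds far more generally.

Such a statement would be surprising. The distance $d$ involves one real random variable and two observations. A test can use the joint behaviour of all $\binom n2$ angles, to infinite precision and with unlimited computation.

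### 1.1 Related literature

1. *Lower bounds in specific models.* Detection rates are known for the Fisher–von Mises–Langevin (FvML) and Watson models and their rotationally symmetric relatives [Cutting et al., 2017, 2022], and for uniform laws on subspheres [Jiang and Pham, 2025]. These proofs use an explicit likelihood ratio.

2. *Power of particular tests.* Ebner et al. [2025] study Sobolev tests, and Pham [2026] finds the thresholds of the packing test of Cai et al. [2013].

3. *Gram matrices in total variation.* A Gaussian Gram matrix is close to a Wigner matrix exactly when $n^3\ll p$ [Jiang and Li, 2015; Bubeck et al., 2016]. Bubeck and Ganguly [2018] extend this, up to logarithms, to independent log-concave entries. Comparing two Gram matrices through the Wigner law therefore cannot go beyond $n=p^{1/3}$.

4. *Central limit theorems for convex bodies.* For log-concave vectors with dependent coordinates, there are normal approximations for one inner product [Jiang, Lee and Vempala, 2020; Liu, 2026] and for one typical marginal [Klartag, 2026].

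### 1.2 Our contribution

- **A general lower bound.** Theorem 1 bounds the performance of every test by $nd$, for each log-concave alternative separately. Theorem 2 turns this into a bound on sample complexity that assumes only log-concavity.

- **The size of $d$.** Theorem 3 shows that three moments of the inner product control $d$. Corollary 1 gives total variation universality of the angles for isotropic log-concave vectors up to $n=o(\sqrt p)$, and up to $n=p^{1-\varepsilon}$ under symmetry. Both exponents are optimal.

- **The range of the conjecture.** Proposition 1 shows that it fails once $n$ is a large multiple of $p$.

- **Technical contribution.** Proposition 2 shows that the joint law of the angles is smooth to all orders with dimension-free bounds, even when the underlying law is uniform on a polytope. This lets us replace an arbitrary test by a polynomial of bounded degree.

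Section 2 states the lower bounds and Section 3 evaluates $d$. Sections 4 and 5 discuss the assumptions and open questions. Proofs are in Section 6 and the appendix.

## 2 Lower bounds for log-concave alternatives

### 2.1 Notation and preliminaries

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm. Put $V=\sqrt p\,X_1^\top X_2$. Expectation under uniformity is $\mathbb E_0$.

Let $\Delta_n(\mu)$ be the total variation distance between the laws of $(X_i^\top X_j)_{i<j\le n}$ under $\mu$ and $\mu_0$. The Gram matrix is a maximal invariant of the orthogonal group, so averaging a test over that group gives

$$\inf_\varphi\Big\{\mathbb P_{\mu_0}(\varphi=1)+\sup_{O\in O(p)}\mathbb P_{O\mu}(\varphi=0)\Big\}=1-\Delta_n(\mu).$$

Thus $\Delta_n$ measures the best performance available to a statistician who knows $\mu$ up to its orientation. The sample complexity is $n^*(\mu)=\min\{n:\Delta_n(\mu)\ge1/2\}$.

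### 2.2 The class of alternatives

**Class 1 (projected log-concave laws).** The law $\mu$ is that of $\xi/|\xi|$, where $\xi$ is a log-concave vector in $\mathbb R^p$, possibly supported on an affine subspace. We normalize $\mathbb E|\xi|^2=p$ and set

$$\Sigma=\mathbb E\xi\xi^\top,\qquad \Lambda=\|\Sigma\|\ge1.$$

The class contains all projected normal laws, including uniform laws on great subspheres, and the direction of a uniform point in any convex body.

It also contains every density proportional to $e^h$ with $h''\le p$ along unit-speed great circles. Indeed, $\varrho=e^{-h/p}$ then satisfies $\varrho''+\varrho\ge0$, so $\{x:|x|\varrho(x/|x|)\le1\}$ is convex. The direction of a uniform point in this body has density proportional to $\varrho^{-p}=e^h$. This covers the FvML laws with $\kappa\le p$ and the Watson laws with $\kappa\le p/2$.

### 2.3 Minimaxity of the distance $d$

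**Theorem 1.** *Let $\varepsilon\in(0,1)$, $n\ge2$, and let $\mu$ belong to Class 1. If*

$$n\Lambda^2\le p^{1-\varepsilon},\tag{1}$$

*then*

$$\Delta_n(\mu)\le C_\varepsilon\Big(n\,d(\mu,\mu_0)+\frac1p\Big).\tag{2}$$

*Along any sequence satisfying (1) with $p\to\infty$, we have $\Delta_n(\mu)\to0$ if and only if $n\,d(\mu,\mu_0)\to0$.*

Condition (1) says that $n$ is polynomially smaller than $p$ and that $\Lambda$ is polynomially smaller than $\sqrt{p/n}$. The latter is the level at which a spike separates from the sample spectrum [Baik et al., 2005].

The Jiang–Pham test uses no knowledge of $\mu$ and is consistent when $nd\to\infty$. Under (1), it therefore attains the optimal rate against all members of Class 1 at once.

The condition on $\Lambda$ can be dropped at the cost of a factor $p^\varepsilon$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, every $p$ above an absolute constant and every $\mu$ in Class 1,*

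$$c_\varepsilon\,p^{-\varepsilon}\min\Big\{p,\frac1{d(\mu,\mu_0)}\Big\}\le n^*(\mu)\le\frac{C}{d(\mu,\mu_0)}.$$

The upper bound is due to Jiang and Pham. The lower bound is new.

## 3 The size of the distance $d$

Define

$$b(\mu)=\mathbb EV+(\mathbb EV^2-1)+\mathbb EV^3.$$

The three summands equal $\sqrt p\,|\mathbb EX_1|^2$, $p\,|\mathbb EX_1X_1^\top-I/p|^2$ and $p^{3/2}|\mathbb EX_1^{\otimes3}|^2$. They are the population Rayleigh, Bingham and skewness statistics.

**Theorem 3.** *For $\mu$ in Class 1 with $\Lambda\le p^{1/3}$,*

$$c\min\{b(\mu),1\}-\frac1p\le d(\mu,\mu_0)\le C\Big(b(\mu)+\frac{\Lambda^3}p\Big).$$

**Corollary 1.** *If $\xi$ is log-concave with mean zero and identity covariance, then $\Delta_n(\mu)\le Cn/\sqrt p$. If in addition $\xi$ and $-\xi$ have the same law, then*

$$\Delta_n(\mu)\le C_\varepsilon\,\frac np\qquad\text{for all }n\le p^{1-\varepsilon}.$$

In these ranges, every distributional limit theorem for the angles between uniform directions transfers to such vectors. This includes theorems on the smallest angle and on the determinant and eigenvalues of the Gram matrix of the directions.

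The first range is optimal. For independent centered exponential coordinates, $\mathbb EV^3\ge(4-o(1))/\sqrt p$, so Theorems 2 and 3 give $n^*\le C\sqrt p$. The exponent of the second range is optimal by Proposition 1 below.

## 4 Discussion of the assumptions

Some assumption on the shape of $\mu$ is needed. The uniform law on $\{\pm p^{-1/2}\}^p$ has $d=O(p^{-1/2})$ by the Berry–Esseen theorem, while $\Delta_2=1$.

A restriction on the sample size is needed as well.

**Proposition 1.** *For every integer $M\ge1$ and all large $p$, there is a symmetric isotropic log-concave $\xi$ with $d(\mu,\mu_0)\le C_Mp^{-M}$ and $n^*(\mu)\le C_Mp$.*

For these laws $n^*=p^{1+o(1)}$, although $1/d$ exceeds any prescribed power of $p$. The minimum in Theorem 2 is therefore necessary.

## 5 Conclusions and remarks

For log-concave alternatives and samples polynomially smaller than the dimension, the law of one angle determines the detection rate. Three questions remain open.

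1. We do not know whether $p^{1-\varepsilon}$ in (1) can be replaced by $cp$. This would include the critical Watson scale, where Theorem 2 loses a factor $p^\varepsilon$ against the model-specific bound of Jiang and Pham.
2. We do not identify the limiting minimax risk when $nd$ tends to a positive constant.
3. Our smoothness argument uses log-concavity at all scales. It would be interesting to know whether a Poincaré inequality alone suffices.

## 6 Proofs

We follow an arbitrary test along the heat flow, as in the generator form of Stein's method [Barbour, 1990]. Sections 6.2 and 6.3 show that it can be replaced by a polynomial at each time. Section 6.4 bounds the performance of polynomials by $nd$.

### 6.1 Technical preparation

Throughout, $p$ is large. Constants may depend on $\varepsilon$ and on fixed degrees and orders of differentiation, but not on $n$, $p$, $\xi$ or the time $t$ below.

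A quantity is *negligible* if it is $O(p^{-M})$ for every $M$, and an event is negligible if its probability is. We write $Y\prec a$ if $\|Y\|_q\le C_{q,\eta}p^\eta a$ for all $q<\infty$ and $\eta>0$. This relation is preserved by products and by maxima over polynomially many variables. It implies $|Y|\le p^\eta a$ outside a negligible event.

We use five known facts.

- **(F1)** A log-concave vector has Poincaré constant at most $C\|\mathrm{Cov}\|$ [Bizeul et al., 2026, Theorem 1.1]. Hence a $1$-Lipschitz function of it is within $C_q\|\mathrm{Cov}\|^{1/2}$ of its mean in $L^q$. For Theorems 1 and 2, the earlier bound with an extra factor $\log p$ [Klartag, 2023] is enough.
- **(F2)** A density equal to a log-concave function times $e^{-t|z|^2/2}$ has Poincaré constant at most $1/t$. This is the Brascamp–Lieb inequality.
- **(F3)** A log-concave density on $\mathbb R^p$ with covariance $\succeq I$ is bounded by $C^p$ [Klartag and Lehec, 2025].
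- **(F4)** A Hilbert-valued polynomial $P$ of bounded degree in a log-concave vector satisfies $\|P\|_q\le C_q\|P\|_2$ [Carbery and Wright, 2001].
- **(F5)** For independent positive semidefinite $N\times N$ matrices $Y_j$, the $L^q$ norm of $\|\sum Y_j\|$ is at most $2\|\sum\mathbb EY_j\|+C_q\log(2N)\,\big\|\max_j\|Y_j\|\big\|_q$ [Chen et al., 2012, Theorem A.1].

Define

$$u=\frac{\sqrt p\,\xi}{\max(|\xi|,\sqrt p/2)}.$$

This is a $2$-Lipschitz function of $\xi$ with $|u|\le\sqrt p$. If $\Lambda\le C\sqrt p$, then (F1) gives

$$|\xi|/\sqrt p-1\prec p^{-1/4},\tag{3}$$

so $u=\sqrt p\,\xi/|\xi|$ outside a negligible event.

Lemmas 1, 2, 4 and 7 are proved in the appendix.

**Lemma 1.**

(a) *If $d$ is below an absolute constant, then $\Lambda\le C\sqrt p$ and $\mathbb EV^2-1\le C_\eta d^{1-\eta}$ for every $\eta\in(0,1)$.*

(b) *If $\Lambda\le C\sqrt p$, then $\Lambda^2\le C'(1+p(\mathbb EV^2-1))$. If also $\mathbb EV^2\le1.01$, then $\operatorname{tr}\Sigma^2\le2p$, each moment of $V$ is bounded, and at least $3p/4$ eigenvalues of $\mathrm{Cov}(\xi)$ are at least $1/2$.*

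Until Section 6.6 we put $\gamma=\varepsilon/4$ and assume

$$n\Lambda^2\le p^{1-4\gamma},\qquad\mathbb EV^2\le1.01.\tag{4}$$

**Noisy observations.** Let $H=\min(\mathrm{Cov}(\xi),I)^{1/2}$, with the minimum taken on eigenvalues. Then $\xi=\mathbb E\xi+Hz$, where $z$ is centered and log-concave with $I\preceq\mathrm{Cov}(z)\preceq\Lambda I$ and $\mathbb E|z|^2\le2p$. On $\ker H$ we give $z$ independent standard Gaussian coordinates.

Take independent copies $(z_i,\xi_i,u_i)$, $i\le n$, and set $y_{i,l}=z_i+g_{i,l}$ for independent standard Gaussian vectors $g_{i,l}$. By *sample $i$* we mean all variables with index $i$. For an integer $t\ge0$, let

$$\mathcal F_t=\sigma(y_{i,l}:i\le n,\ l\le t),\qquad\mathbb E_t=\mathbb E(\,\cdot\mid\mathcal F_t).$$

(At $t=0$ this is plain $\mathbb E$. The symbol $\mathbb E_0$ is reserved for the null.) This is the Bayesian form of stochastic localization [Eldan, 2013]. Given $\mathcal F_t$, the $z_i$ are independent, and for $t\ge1$ each has Poincaré constant at most $1/t$ by (F2).

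**Proxies.** Fresh observations give an almost unbiased estimate of $u_i$. Put $\xi_{i,l}=\mathbb E\xi+Hy_{i,l}$. From a block of $2L+1$ indices, relabelled $0,\dots,2L$, form the *proxy*

$$\hat u_i=\xi_{i,0}\sum_{h=0}^L\binom{-1/2}{h}\prod_{l=1}^h\Big(\frac{\xi_{i,2l-1}^\top\xi_{i,2l}}p-1\Big).$$

By (3), the sum differs from $1$ by a quantity $\prec p^{-1/4}$. Taylor's formula gives $|\mathbb E(\hat u_i\mid z_i)-u_i|\prec p^{1/2-L/4}$.

Let $Y$ be a tensor whose entries are polynomials of bounded degree in $u_1,\dots,u_n$. Suppose its coefficients are $\mathcal F_t$-measurable, $t\ge1$, with total $L^2$ norm at most $p^C$. Define $\hat Y$ by replacing the successive factors in each monomial with proxies from disjoint blocks immediately after time $t$. The blocks are independent given $\mathcal F_t$ and $(z_i)$. So for any function $\Phi$ of $(z_i)$ bounded by $p^C$,

$$\mathbb E\langle Y,\Phi\rangle=\mathbb E\langle\hat Y,\mathbb E_{Ct}\Phi\rangle+O(p^{-M}).\tag{5}$$

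Here $M$ is as large as we wish, by the choice of the constant $L$.

**Weights.** Put $w_0=1$, $w_1=\Lambda p^{2\gamma}$, and $w_s=p^{s/2}$ for $s\ge2$. For a list $\mathbf j=(j_1,\dots,j_r)$ of indices in which $i$ occurs $s_i$ times, put $w(\mathbf j)=\prod_iw_{s_i}$. Appending one index gives

$$\frac\Lambda p\sum_{l=1}^nw(\mathbf j,l)\le(r+1)\,p^{-2\gamma}w(\mathbf j).\tag{6}$$

Indeed, the new indices together contribute a factor at most $n\Lambda^2p^{2\gamma-1}$. An index of multiplicity one contributes $p^{-2\gamma}$, and any other index contributes $\Lambda/\sqrt p$. Each of these is at most $p^{-2\gamma}$ by (4).

**Lemma 2.** *Let each of $v^{(0)},v^{(1)},\dots$ be either $u$ or a proxy, with different proxies using disjoint blocks. Let $B^{(l)}$ be the matrix with rows $v_j^{(l)}/\sqrt p$, $j\le n$. Let $\mathcal K$ be a Hilbert space and let $S$ be deterministic.*

(a) *For $S\in(\mathbb R^p)^{\otimes r}\otimes\mathcal K$, the contraction satisfies $|S[v^{(1)}_{j_1},\dots,v^{(r)}_{j_r}]|^2\prec w(\mathbf j)|S|^2$.*

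(b) *For a $p\times p$ matrix with $\|S\|\le1$,*

$$\|B^{(1)}SB^{(0)\top}-p^{-1}\operatorname{tr}(S\Sigma)I\|\prec p^{-\gamma}.$$

*Also $(\|B^{(0)}\|-2)_+\prec p^{-\gamma}$.*

(c) *For $j\ge2$ and $S:\mathbb R^p\to(\mathbb R^p)^{\otimes j}\otimes\mathcal K$ with $\|S\|\le1$,*

$$\|(B^{(1)}\otimes\cdots\otimes B^{(j)}\otimes I)\,S\,B^{(0)\top}\|\prec p^{-\gamma^2j}.$$

The next lemma iterates the Stein kernel construction of Courtade et al. [2019], as in Fathi [2021]. The difference is that each step may use a later posterior. Put $\sigma^2(0)=C\Lambda$ and $\sigma^2(t)=4/t$ for $t\ge1$.

**Lemma 3.** *Consider one sample and times $t_0\le\dots\le t_{j^*-1}$. Let $\psi$ be a square-integrable function of $z$ and $\mathcal F_{t_0}$, with values in a Euclidean space $\mathcal H$. There are random tensors $\bar\psi_j$, depending linearly and componentwise on $\psi$, such that for all smooth $g:\mathbb R^p\to\mathcal H$,*

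$$\mathbb E_{t_0}\langle\psi,g(u)\rangle=\sum_{j=0}^{j^*}\mathbb E_{t_0}\langle\bar\psi_j,\nabla^jg(u)\rangle,\qquad
\mathbb E_{t_0}|\bar\psi_j|^2\le\mathbb E_{t_0}|\psi|^2\prod_{l<j}\sigma^2(t_l).$$

*For $j<j^*$, the tensor $\bar\psi_j$ is $\mathcal F_{t_j}$-measurable and does not depend on the later times.*

**Proof.** Work conditionally on $\mathcal F_t$. The Poincaré inequality gives

$$|\mathbb E_t\langle\psi-\mathbb E_t\psi,g(u)\rangle|^2\le\sigma^2(t)\,\mathbb E_t|\psi|^2\,\mathbb E_t|\nabla g(u)|^2.$$

By the Riesz theorem there is a unique $D_t\psi$ in the closure of the gradients $\nabla g(u)$ such that

$$\mathbb E_t\langle\psi,g(u)\rangle=\mathbb E_t\langle\mathbb E_t\psi,g(u)\rangle+\mathbb E_t\langle D_t\psi,\nabla g(u)\rangle.$$

It satisfies $\mathbb E_t|D_t\psi|^2\le\sigma^2(t)\mathbb E_t|\psi|^2$. It is the limit of its projections on gradients of polynomials, so it depends measurably on the posterior.

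Set $\psi_0=\psi$ and $\psi_{j+1}=D_{t_j}\psi_j$. Take $\bar\psi_j=\mathbb E_{t_j}\psi_j$ for $j<j^*$, and $\bar\psi_{j^*}=\psi_{j^*}$. $\square$

**Lemma 4.** *There is $c>0$ such that, uniformly in $t\ge1$, the variable $\alpha_t=tp^{-1}\operatorname{tr}(\mathrm{Cov}_t(u,\xi)\Sigma)$ is at least $c$ outside a negligible event.*

### 6.2 Smoothness of the law of the angles

Let $G=(u_i^\top u_j/\sqrt p)_{i<j}$, a vector indexed by unordered pairs. Write $\nabla_{(i)}$ for the gradient in the $n-1$ coordinates involving $i$. Let $B_i$ have rows $u_j/\sqrt p$, $j\ne i$. Since $G$ is affine in $u_i$,

$$\nabla_{u_i}^j\phi(G)=(B_i^\top)^{\otimes j}\nabla_{(i)}^j\phi(G).\tag{7}$$

Fix constants $A\ge1$ and $(a_k)$. A smooth function $\phi$ is *admissible* if

$$\min\{\|\phi(G)\|_2,\|\nabla\phi(G)\|_2\}\le1,\qquad|\nabla^k\phi|\le a_kp^{A\max(k,1)}\quad(k\ge0),$$

where the second bound holds on the cube $\{|G_{ij}|\le\sqrt p\}$. Such a function may oscillate at the very fine scale $p^{-A}$. Constants below may depend on $A$ and $(a_k)$.

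**Proposition 2.** *For admissible $\phi$, $k\ge1$ and $t\ge1$,*

$$m_k(t):=\|\mathbb E_t\nabla^k\phi(G)\|_2\le C_kt^{k/2}.$$

*In particular, $|\mathbb E\nabla^k\phi(G)|\le C_k$.*

**Proof.** Put $N_k(t)=m_k(t)/t^{k/2}$, $\theta=\gamma^2/4$ and $\ell_k=\sum_{l=1}^k1/l$. We derive a recursion for $N_k(t)$. We may assume $t\le p^{2A}$, since otherwise $N_k(t)\le a_k$.

*Step 1: Choice of scales.* Given $(k,t)$, define

$$s_r=\lceil t\,p^{2\theta(\ell_{k+r}-\ell_k)}\rceil,\qquad\rho_r=\prod_{l<r}s_l^{-1/2}.$$

Choose a constant $r^*\ge1$ with $\theta(\ell_{k+r^*}-\ell_k)\ge A$. Induction on $r$ shows that $(k+r)(\ell_{k+r}-\ell_k)-\sum_{l<r}(\ell_{k+l}-\ell_k)=r$. Therefore

$$\rho_r\,s_r^{(k+r)/2}\le Ct^{k/2}p^{\theta r},\qquad\sup|\nabla^{k+r^*}\phi|\le Cs_{r^*}^{(k+r^*)/2}.\tag{8}$$

*Step 2: An identity.* Put

$$\Phi=\nabla^{k-1}\phi(G),\qquad T_{ij}=\mathbb E_t\partial_{ij}\Phi,\qquad T_i=(T_{ij})_{j\ne i},\qquad\zeta_i=t(\xi_i-\mathbb E_t\xi_i).$$

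Then $\sum_i\mathbb E|T_i|^2=2m_k(t)^2$ and $\mathbb E_t\zeta_i\zeta_i^\top\preceq tI$.

Apply Lemma 3 to sample $i$ and $\psi=v^\top\zeta_i$, with times $t,s_0,\dots,s_{r^*-1}$. Then $\bar\psi_0=0$, and $\bar\psi_{r+1}=\Psi_{ir}v$ for a random linear map $\Psi_{ir}:\mathbb R^p\to(\mathbb R^p)^{\otimes(r+1)}$. This map depends only on sample $i$, is $\mathcal F_{s_r}$-measurable for $r<r^*$, and satisfies

$$\mathbb E_t|\Psi_{ir}v|^2\le C\rho_r^2|v|^2.\tag{9}$$

Since $s_0=t$, testing with linear $g$ gives $\Psi_{i0}=t\,\mathrm{Cov}_t(u_i,\xi_i)$.

Now condition on $\mathcal F_t$ and the other samples, use (7), and sum over $i$:

$$\sum_i\mathbb E\langle T_i[B_i\zeta_i],\Phi\rangle=\sum_{r=0}^{r^*}\sum_i\mathbb E\big\langle B_i^{\otimes(r+1)}\Psi_{ir}B_i^\top T_i,\ \nabla_{(i)}^{r+1}\Phi\big\rangle.\tag{10}$$

*Step 3: The right side of (10).* Let $\alpha_{t,i}$ be the variable of Lemma 4 for sample $i$. Put

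$$M_{i0}=B_i\Psi_{i0}B_i^\top-\alpha_{t,i}I,\qquad M_{ir}=B_i^{\otimes(r+1)}\Psi_{ir}B_i^\top\quad(r\ge1).$$

The part we subtracted contributes $\sum_i\mathbb E\alpha_{t,i}|T_i|^2$. By Lemma 4 this is at least $c\,m_k(t)^2$, up to a negligible error.

For $r<r^*$, use (5) at time $s_r$ to replace $M_{ir}$ by $\hat M_{ir}$. Fix the first $t$ observations of sample $i$, and let $\mathcal K$ be the $L^2$ space of the remaining randomness of that sample. By (9), $\Psi_{ir}$ is an operator into $(\mathbb R^p)^{\otimes(r+1)}\otimes\mathcal K$ of norm at most $C\rho_r$. It is independent of the other samples, and $T_i$ does not involve the randomness in $\mathcal K$. Lemma 2(b),(c) therefore gives

$$\mathbb E|\hat M_{ir}T_i|^2\le Cp^{-4\theta(r+1)}\rho_r^2\,\mathbb E|T_i|^2+\text{negligible}.$$

A list of pairs has at most two common indices. By Cauchy–Schwarz, the terms of order $r$ thus contribute at most

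$$Cp^{-2\theta(r+1)}\rho_r\,m_k(t)\,m_{k+r}(Cs_r)+O(1).$$

For $r=r^*$ we make no replacement. The same argument applies with $\sup|\nabla^{k+r^*}\phi|$ in place of $m_{k+r}(Cs_r)$.

*Step 4: The left side of (10).* Replace $\zeta_i$ by

$$\hat\zeta_i=H\sum_{l=t+1}^{2t}(y_{i,l}-\mathbb E_tz_i).$$

Its mean given $\mathcal F_t$ and $z_i$ is $\zeta_i$. Moreover $\mathbb E_t\hat\zeta_i=0$ and $\mathbb E_t\hat\zeta_i\hat\zeta_i^\top\preceq2tI$. By (5) at time $2t$, the left side equals $\mathbb E\langle\sum_iW_i,\mathbb E_{Ct}\Phi\rangle+O(p^{-M})$, where

$$W_i=p^{-1/2}\sum_{j\ne i}(\hat\zeta_i^\top\hat u_j)\,T_{ij}.$$

Let $\hat B$ have rows $\hat u_j/\sqrt p$. Conditional independence gives $\mathbb E_t|W_i|^2\le2t\,|T_i|^2\,\mathbb E_t\|\hat B\|^2$. For $i\ne j$ only one cross term survives:

$$\mathbb E_t\langle W_i,W_j\rangle=p^{-1}|T_{ij}|^2\,\mathbb E_t\big[(\hat\zeta_i^\top\hat u_j)(\hat\zeta_j^\top\hat u_i)\big]\le2t\,|T_{ij}|^2\,\mathbb E_t\|\hat B\|^2.$$

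By Lemma 2(b), the left side of (10) is at most $C\sqrt t\,m_k(t)\,m_{k-1}(Ct)+O(1)$.

*Step 5: Solving the recursion.* Steps 3 and 4, together with (8), give

$$N_k(t)\le C\Big(1+N_{k-1}(Ct)+p^{-\theta}\sum_{r<r^*}N_{k+r}(Cs_r)\Big).\tag{11}$$

Fix $k_0$ and consider the set

$$\mathcal D=\{(k,t):t\ge1,\ t\ge p^{2\theta(\ell_k-\ell_{k_0})}\}.$$

If $(k,t)\in\mathcal D$, all pairs on the right of (11) also lie in $\mathcal D$. For $k\ge1$, admissibility gives $N_k(t)\le a_kp^{A^*}$ on $\mathcal D$, where

$$A^*=\sup_kk\big(A-\theta(\ell_k-\ell_{k_0})\big).$$

This is finite because $\ell_k\to\infty$.

We claim that $N_k(t)\le C_{k,h}(1+p^{A^*-\theta h})$ on $\mathcal D$ for all $h\ge0$ and $k\ge1$. The case $h=0$ was just shown. To pass from $h$ to $h+1$, use (11) and induction on $k$. That induction starts from $N_0\le1$ or from $N_1\le1$, one of which holds by admissibility.

Take $h\ge A^*/\theta$. Since $(k_0,t)\in\mathcal D$ for every $t\ge1$, the proposition follows. $\square$

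### 6.3 Reduction to polynomials

Let $\Gamma$ be the symmetric matrix with unit diagonal and off-diagonal entries $G_{ij}/\sqrt p$. On functions of $G$, the Laplacian of $(\sqrt p\,\mathbb S^{p-1})^n$ acts as

$$\mathcal L\phi=\sum_i\sum_{j,l\ne i}(\Gamma_{jl}-\Gamma_{ij}\Gamma_{il})\,\partial_{ij}\partial_{il}\phi-\frac{2(p-1)}p\sum_{i<j}G_{ij}\partial_{ij}\phi.\tag{12}$$

**Proposition 3.** *Fix an integer $K\ge6/\gamma$. There are deterministic tensors $c_1,\dots,c_{K-1}$, not depending on $\phi$, such that every admissible $\phi$ satisfies*

$$\mathbb E\mathcal L\phi(G)=\sum_{k=1}^{K-1}\langle c_k,\mathbb E\nabla^k\phi(G)\rangle+O(p^{-2}).$$

*For any polynomial $\phi$ of degree less than $K$, the identity holds with no error.*

**Proof.** A *term* is an expression

$$\mathbb E\big(S[u_{j_1},\dots,u_{j_q}]\,\partial_{\mathbf a}\phi(G)\big),$$

where $\mathbf a$ is an ordered list of pairs. Its *order* is the length $|\mathbf a|$, and its *weight* is $w(\mathbf j)\,\mathbb E|S|^2$. By (12), $\mathbb E\mathcal L\phi(G)$ is a sum of at most $Cn^3$ terms of order one or two. They have deterministic $S$ and total weight at most $Cp^5$.

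Take $s_r,\rho_r,r^*$ from Step 1 above with $(k,t)=(K,1)$. We expand any term with $q\ge1$ and $|\mathbf a|<K$ as follows. Let $i=j_1$, and let $\psi$ be $S$ contracted with all its factors $u_i$. Apply Lemma 3 to sample $i$, with $K-|\mathbf a|$ times equal to zero followed by $s_0,\dots,s_{r^*-1}$.

By (7), we get one new term for each $j$ and each $l_1,\dots,l_j\ne i$. In this new term:

- the coefficient is $p^{-j/2}\bar\psi_j$;
- the factors $u_i$ are deleted and $u_{l_1},\dots,u_{l_j}$ are appended;
- the pairs $il_1,\dots,il_j$ are appended to $\mathbf a$.

New terms of order less than $K$ again have deterministic coefficients. The quantity $2(K-|\mathbf a|)+q$ decreases, so the procedure stops after boundedly many generations. The final terms of order less than $K$ have $q=0$, and they define $c_1,\dots,c_{K-1}$. All other final terms vanish for polynomials of degree less than $K$.

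It remains to bound the terms of order $K+r$, $0\le r\le r^*$. By Lemmas 2(a) and 3 and by (6), the new terms with $j$ additional derivatives have total weight $\prec p^{-2\gamma j}$ times the weight of their parent. There is a further factor $\rho_r^2$ if their order is $K+r$. Hence all terms of order $K+r$ have total weight

$$\prec p^{6-2\gamma(K+r)}\rho_r^2.$$

Write their sum as $\mathbb E\langle Y_r,\nabla^{K+r}\phi(G)\rangle$. A given list $\mathbf a$ arises in boundedly many ways, because a term is determined by $\mathbf a$, the type of its initial term, and the values of $j$ along its history. The random coefficient of each term depends on one sample, which does not occur among its factors. Lemma 2(a) therefore gives

$$\|Y_r\|_2+\|\hat Y_r\|_2\prec p^{3-\gamma(K+r)}\rho_r.$$

For $r<r^*$ use (5) and Proposition 2. For $r=r^*$ use the second bound in (8). In both cases, the first bound in (8) shows that the contribution is $\prec p^{3-\gamma(K+r)+\theta r}\le p^{-3}$, up to $O(p^{-M})$. $\square$

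### 6.4 Polynomial tests

Let $h_k$ be the orthonormal polynomials of the null law of $V$, with positive leading coefficients. These are rescaled Gegenbauer polynomials, and their coefficients converge to those of the normalized Hermite polynomials. Put

$$K=\lceil6/\gamma\rceil,\qquad\chi_k=\mathbb E_\mu h_k(V),\qquad\chi=\max_{1\le k\le2K}\chi_k.$$

The next lemma is a low-degree likelihood ratio calculation in the spirit of Brennan et al. [2021]. It holds for every $\mu$.

**Lemma 5.** *Suppose $n\chi\le1$. Let $P$ be a rotation-invariant, Hilbert-valued polynomial of total degree at most $2K$ in $X_1,\dots,X_n$. Then*

$$|\mathbb E_\mu P-\mathbb E_0P|\le Cn\chi\,\big(\mathbb E_0|P-\mathbb E_0P|^2\big)^{1/2}.$$

**Proof.** Let $f_k$ be the projection of $\mu$ on the spherical harmonics of degree $k$, a space of dimension $\nu_k$. The addition formula gives $\chi_k=\|f_k\|_2^2/\sqrt{\nu_k}\ge0$. Put $f=\sum_{k=1}^{2K}f_k$ and

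$$\Pi=\sum_{|I|\le2K}\ \prod_{i\in I}f(X_i).$$

Each monomial of $P$ involves at most $2K$ observations, so $\mathbb E_\mu P=\mathbb E_0P\Pi$. By invariance we may replace $\Pi$ by its average $\bar\Pi$ over $SO(p)$. With $F(O)=\langle f,f\circ O\rangle$ and $O$ Haar distributed,

$$\mathbb E_0(\bar\Pi-1)^2=\sum_{m=1}^{2K}\binom nm\mathbb EF(O)^m.$$

Schur orthogonality gives $\mathbb EF=0$ and $\mathbb EF^2=\sum_k\chi_k^2$.

In the Hilbert–Schmidt metric, $SO(p)$ has Ricci curvature $(p-2)/4$, and $F$ is a sum of Laplace eigenfunctions with eigenvalues $O(p)$. Hypercontractivity [Bakry et al., 2014] gives $\|F\|_m\le C\|F\|_2$. The sum above is thus at most $C(n\chi)^2$, and Cauchy–Schwarz concludes the proof. $\square$

**Lemma 6.** *If $d$ is below a constant depending on $\varepsilon$, then $\chi\le C(d+p^{-2})$.*

**Proof.** Use Proposition 3 with $n=2$ and with $2K+1$ in place of $K$. Then $G$ is a scalar, equal to $V$ outside a negligible event.

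The Hermite polynomials are linearly independent. We can therefore fix $\phi_1,\dots,\phi_{2K}\in C_c^\infty(\mathbb R)$ with $\mathbb E\phi_i^{(j)}(Z)=\mathbf 1_{\{i=j\}}$ for $1\le j\le 2K$, where $Z$ is standard normal. The matrix $(\mathbb E\phi_i^{(j)}(G))$ is within $Cd+o(1)$ of the identity.

Each $\mathcal L\phi_i$ has uniformly bounded total variation and null mean zero, so $|\mathbb E\mathcal L\phi_i(V)|\le Cd$. Solving the linear system gives $|c_j|\le C(d+p^{-2})$.

Finally, apply the exact identity to $h_k$. We have $\mathcal Lh_k=-2k(k+p-2)p^{-1}h_k$, and the moments of $G$ are bounded. Hence $\chi_k\le C(d+p^{-2})$. $\square$

### 6.5 Interpolation along the heat flow

A crude integration by parts handles very short times.

**Lemma 7.** *There is a function $\omega$ of $(z_i)$ with values in $[0,1]$, equal to $1$ outside a negligible event, with the following properties. On its support, $u_i=\sqrt pX_i$ for all $i$ and $\|\Gamma-I\|\le1/4$. For smooth $h$,*

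$$|\mathbb E\,\omega\,\partial_{ij}h(G)|\le p^C\sup_{\|\Gamma-I\|\le1/4}|h|.$$

**Proposition 4.** *Under (4), $\Delta_n(\mu)\le C(n\chi+1/p)$.*

**Proof.** We may assume $n\chi\le1$. Let $f$ be a continuous $O(p)$-invariant function on $(\sqrt p\,\mathbb S^{p-1})^n$ with values in $[0,1]$. It suffices to bound $|\mathbb E_\mu f-\mathbb E_0f|$.

Put $f_s=e^{s\mathcal L}f$, which is again invariant. The Ricci curvature is at least $1/2$, so the standard gradient bounds [Bakry et al., 2014] give

$$|\nabla f_s|\le s^{-1/2}\quad(s>0),\qquad|\nabla f_s|\le e^{-(s-1)/2}\quad(s\ge1).\tag{13}$$

Rotation vector fields commute with $\mathcal L$ and span the tangent spaces. Iterating the first bound therefore shows that derivatives of order $k$ are at most $C_kp^{Ck}\min(s,1)^{-k/2}$.

On $\{\|\Gamma-I\|\le1/2\}$, evaluate $f_s-\mathbb E_0f$ at the columns of $\sqrt p\,\Gamma^{1/2}$, embedded in $\mathbb R^p$. There the map $G\mapsto\sqrt p\,\Gamma^{1/2}$ is $1$-Lipschitz and has derivatives bounded by $C_kp^{Ck}$. Multiply by a mollified cutoff that is supported in this set and equals $1$ on $\{\|\Gamma-I\|\le1/4\}$. Call the result $\phi_s(G)$.

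*Step 1: Short and long times.* By (12), (13) and one use of Lemma 7, $|\mathbb E\,\omega\,\mathcal L\phi_s(G)|\le p^Cs^{-1/2}$. Integrate this up to $s_-=p^{-A_0}$, with $A_0$ a large absolute constant. We get $|\mathbb E_\mu(f_{s_-}-f)|\le C/p$.

At $s_+=4\log p$, (13) gives $\sup|f_{s_+}-\mathbb E_0f|\le C/p$, since the diameter of the product of spheres is at most $\pi p$.

*Step 2: Intermediate times.* Let $s_-\le s\le s_+$. The event $\|\Gamma-I\|>1/4$ is negligible. Hence $\mathbb E_\mu\mathcal Lf_s-\mathbb E\mathcal L\phi_s(G)$ is negligible. By (13), $\phi=c\,e^{s/2}\phi_s$ is admissible with absolute constants.

Let $P$ be the polynomial of degree less than $K$ with $P(0)=0$ and

$$\mathbb E\nabla^kP(G)=\mathbb E\nabla^k\phi(G),\qquad1\le k<K.$$

This triangular system has a unique solution. Its coefficients are polynomially bounded in $p$, so replacing $u_i$ by $\sqrt pX_i$ has a negligible effect on the expectations below. Propositions 2 and 3 give

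$$|\mathbb E_\mu\nabla^kP|\le C,\qquad\mathbb E\mathcal L\phi(G)=\mathbb E_\mu\mathcal LP+O(p^{-2}).$$

Write $\|\cdot\|_*$ for the $L^2$ norm under the null. Every tensor-valued polynomial $Q$ of bounded degree in $G$ satisfies

$$\|Q-\mathbb E_0Q\|_*^2\le C\,\mathbb E_0\big(\|\Gamma\|\,|\nabla Q|^2\big)\le C\|\nabla Q\|_*^2.$$

The first inequality is the Poincaré inequality on the product of spheres, combined with (7). The second uses hypercontractivity and the bound $\mathbb E_0\|\Gamma\|^2\le C$, which follows from Lemma 2(b) for Gaussian $\xi$.

With Lemma 5, this gives

$$\|\nabla^kP\|_*\le|\mathbb E_\mu\nabla^kP|+C\|\nabla^{k+1}P\|_*.$$

Descending from $\nabla^KP=0$, we find $\|P-\mathbb E_0P\|_*\le C$. The eigenvalues of $\mathcal L$ on polynomials of bounded degree are bounded, so $\|\mathcal LP\|_*\le C$. Since $\mathbb E_0\mathcal LP=0$, Lemma 5 gives $|\mathbb E_\mu\mathcal LP|\le Cn\chi$. Thus

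$$\Big|\frac d{ds}\mathbb E_\mu f_s\Big|=|\mathbb E_\mu\mathcal Lf_s|\le Ce^{-s/2}(n\chi+p^{-2}).$$

Integrate over $[s_-,s_+]$ and add the bounds of Step 1. $\square$

### 6.6 Proof of Theorem 1

Inequality (2) is trivial if $p$ is bounded or $d$ is bounded below. Otherwise (4) holds by Lemma 1(a), and (2) follows from Proposition 4 and Lemma 6. In particular, $nd\to0$ implies $\Delta_n\to0$.

For the converse, choose $t$ attaining at least half the supremum in $d$, and let

$$Z=\binom n2^{-1/2}\sum_{i<j}\big(\mathbf 1_{\{X_i^\top X_j\le t\}}-\mathbb P_{\mu_0}(X_1^\top X_2\le t)\big).$$

Then $|\mathbb E_\mu Z|\ge cnd$. Under the null, $\mathbb E_0Z=0$, and $\mathbb E_0Z^2\le1$ by pairwise independence.

Consider the Hoeffding decomposition of $Z$ under $\mu$. The linear part is a sum of uniformly bounded independent variables, and the degenerate part has bounded fourth moment. Hence $\|Z\|_4\le C(1+\|Z\|_2)$.

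If $\Delta_n\to0$, then $Z$ is tight under $\mu$, and the Paley–Zygmund inequality forces $\|Z\|_2=O(1)$. It follows that $|\mathbb E_\mu Z|\le C\Delta_n^{1/2}\to0$. $\square$

### 6.7 Proof of Theorem 2

By Theorems 1 and 2 of Jiang and Pham [2025], $\Delta_n\to1$ along every sequence with $p\to\infty$ and $nd\to\infty$. The upper bound follows by contradiction.

For the lower bound, let $2\le n\le c\,p^{-\varepsilon}\min(p,1/d)$ with $c$ small. Then $d$ is small and $p$ is large. Lemma 1 with $\eta=\varepsilon/2$ gives

$$\Lambda^2\le C(1+p\,d^{1-\varepsilon/2})\le Cp^{\varepsilon/2}(1+pd).$$

So $n\Lambda^2\le p^{1-\varepsilon/2}$ if $c$ is small enough. Theorem 1 now gives $\Delta_n\le C(c+1/p)<1/2$. $\square$

### 6.8 Proofs of Theorem 3 and Corollary 1

Take $n=2$ and $\varepsilon=1/4$. For the lower bound in Theorem 3 we may assume that $d$ is small, so that (4) holds. The number $b$ is a linear combination of $\chi_1,\chi_2,\chi_3$ with bounded coefficients. Lemma 6 gives $b\le C(d+p^{-2})$.

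For the upper bound we may assume $b\le0.01$, so (4) holds again. Then $d\le\Delta_2\le C(\chi+1/p)$ by Proposition 4.

Let $\kappa_j$ be the cumulant tensors of $u$. Put $\beta_2=|\kappa_2-I|^2/p$, and $\beta_j=p^{-j/2}|\kappa_j|^2$ for $j\ne2$. Up to negligible errors,

$$\mathbb EV=\beta_1,\qquad\mathbb EV^2-1=\frac{|\kappa_2-I+\kappa_1^{\otimes2}|^2}p,\qquad\mathbb EV^3=\frac{|\kappa_3+3\,\mathrm{Sym}(\kappa_1\otimes\kappa_2)+\kappa_1^{\otimes3}|^2}{p^{3/2}}.\tag{14}$$

Hence $\beta_1+\beta_2+\beta_3\le C(b+1/p)$.

Apply Lemma 3 with all times zero, $\psi=u$, and test functions $e^{v^\top u}$. Comparing Taylor coefficients at $v=0$ shows that $\kappa_{j+1}/j!$ is a symmetrization of $\bar\psi_j$. Thus

$$|\kappa_j|^2\le C\Lambda^{j-1}p,\tag{15}$$

and $\beta_j\le C\Lambda^3/p$ for $j\ge4$.

Let $\Pi_k$ project onto traceless symmetric $k$-tensors. The monic multiple of $h_k(V)$ is $p^{k/2}\langle\Pi_kX_1^{\otimes k},\Pi_kX_2^{\otimes k}\rangle$. So, up to a negligible error,

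$$\chi_k\le Cp^{-k/2}|\Pi_k\mathbb Eu^{\otimes k}|^2.$$

Expand this moment in cumulants. The projection $\Pi_k$ annihilates every product containing a factor $I$, so we may replace $\kappa_2$ by $\kappa_2-I$. Then $\chi_k$ is at most a constant times a sum of products of the bounded numbers $\beta_j$. This gives $\chi\le C(b+\Lambda^3/p)$ and proves Theorem 3.

Now let $\xi$ be isotropic, so that $\Lambda=1$. By (F1), $\mathbb E|u-\xi|^2\le\mathbb E(|\xi|-\sqrt p)^2\le C$. Hence $|\kappa_1|\le C$ and

$$|\mathbb Euu^\top-I|\le|\mathbb E(u-\xi)u^\top|+|\mathbb E\xi(u-\xi)^\top|\le C.$$

With (14) and (15), this gives $b\le C/\sqrt p$. Under symmetry the odd moments vanish, and $b\le C/p$. Corollary 1 follows from Theorems 1 and 3. Its first bound is trivial for $n>\sqrt p$. $\square$

### 6.9 Proof of Proposition 1

We use a moment-matching hidden direction, as in Diakonikolas et al. [2017]. Choose a nonzero even $q\in C_c^\infty(\mathbb R)$ that is orthogonal, under the Gaussian measure, to all polynomials of degree at most $4M$. Let $\xi$ have density $1+q(x_1)$ with respect to $N(0,I_p)$. If $q$ is small in $C^2$, then $\xi$ is symmetric, isotropic and log-concave.

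Let $q_k$ be the Hermite coefficients of $q$, and put $F(O)=\sum_{k>4M}q_k^2O_{11}^k$. Rotate two copies of $\xi$ by a common Haar matrix. The $\chi^2$ divergence of this pair from a Gaussian pair is

$$\mathbb E(1+F)^2-1\le3\,\mathbb E|O_{11}|^{4M}\le Cp^{-2M}.$$

Thus $d\le\Delta_2\le Cp^{-M}$.

The first coordinate of $\sqrt p\,\xi/|\xi|$ has a non-Gaussian limit. So some cap has probabilities under $\mu$ and $\mu_0$ that differ by a constant. Caps have VC dimension at most $p+1$, so the empirical measure approximates all cap probabilities within $C\sqrt{p/n}$ in expectation. The invariant test based on the largest cap discrepancy therefore succeeds with $C_Mp$ observations. $\square$

## Appendix: Technical results

### A.1 Proof of Lemma 1

Let $\xi'$ be an independent copy of $\xi$, so that $\mathbb E(\xi^\top\xi')^2=\operatorname{tr}\Sigma^2$.

(a) By (F4) and the Paley–Zygmund inequality, $(\xi^\top\xi')^2\ge\frac12\operatorname{tr}\Sigma^2$ with probability at least an absolute constant. On the other hand,

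$$\mathbb P(|\xi^\top\xi'|>T^2\sqrt p)\le\mathbb P(|V|>T)+\mathbb P(|\xi||\xi'|>Tp)\le2d+T^{-2}+T^{-1}.$$

For small $d$ this forces $\operatorname{tr}\Sigma^2\le Cp$, and hence $\Lambda\le C\sqrt p$. By (3) and (F4), each moment of $V$ is bounded. Therefore $\mathbb EV^2-1\le2dT^2+C_qT^{-q}$ for every $q$. Take $T=d^{-\eta/2}$ and $q$ large.

(b) Put $\Sigma_X=p\,\mathbb EX_1X_1^\top$. Then $|\Sigma_X-I|^2=p(\mathbb EV^2-1)$. By (3),

$$(1-o(1))\Sigma_X-o(1)I\preceq\Sigma\preceq(1+o(1))\Sigma_X+o(1)I.$$

This gives the bounds on $\Lambda$ and $\operatorname{tr}\Sigma^2$. The moments of $V$ are then bounded as in (a). If $\mathbb EV^2\le1.01$, at most $0.16p$ eigenvalues of $\Sigma_X$ are below $3/4$. Since $\Sigma-\mathrm{Cov}(\xi)$ has rank at most one, the last claim follows. $\square$

### A.2 Proof of Lemma 2

Each $v_j^{(l)}$ is $\xi_j$ or $\xi_j+Hg_{j,l}$, multiplied by a scalar that differs from $1$ by a quantity $\prec p^{-1/4}$. We may drop these scalars. The vectors of one sample are then jointly log-concave, with second moment matrices $\preceq\Sigma+I$.

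(a) By conditioning, it is enough to treat a single sample occurring $s$ times. By (F4), it is enough to bound the second moment. For $s=1$, this is at most $(\Lambda+1)|S|^2$. For $s\ge2$, let $Y=v^{(1)}\otimes\cdots\otimes v^{(s)}$ and let $Y'$ be an independent copy. Then

$$\|\mathbb EYY^\top\|^2\le\mathbb E\langle Y,Y'\rangle^2\le Cp^s,$$

by Hölder's inequality, (F4) and $\operatorname{tr}(\Sigma+I)^2\le Cp$. This proves (a).

We next record three estimates for any two of the matrices, denoted $B$ and $B'$.

*(i) $\|B\|\prec1$.* Apply (F5) to $\sum_jv_jv_j^\top/p$.

*(ii) If $S:\mathbb R^n\to\mathbb R^p\otimes\mathcal K$ has norm at most $1$, then $\|(B\otimes I)S\|\prec p^{-\gamma}$.* The matrices $Y_j=p^{-1}S^*(v_jv_j^\top\otimes I)S$ satisfy $\|\mathbb EY_j\|\le2\Lambda/p$. By (a) and $|S|^2\le n$, they also satisfy $\operatorname{tr}Y_j\prec nw_1/p\le p^{-2\gamma}$. Apply (F5).

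*(iii) If $S:\mathbb R^p\to\mathbb R^p\otimes\mathcal K$ has norm at most $1$, the off-diagonal part of the $n\times n$ array $(B'\otimes I)SB^\top$ has norm $\prec p^{-\gamma}$.* This part is four times the average of $(P_{J^c}B'\otimes I)SB^\top P_J$ over all subsets $J$ of indices, where $P_J$ is the coordinate projection. Condition on the samples in $J$ and use (i) and (ii).

(b) Estimate (iii) handles the off-diagonal entries. Each diagonal entry has mean $\operatorname{tr}(S\Sigma)/p$. Its fluctuation is $\prec\sqrt{\Lambda/p}\le p^{-1/4}$ by (F1) and (F4). The same argument applies to $BB^\top$, whose diagonal means are at most $2$.

(c) First let $j=2$. Denote the input index by $a$ and the output indices by $(l,m)$. The part with $l\ne a$ is $\prec p^{-\gamma}$ by (iii) and (i).

The part with $l=a$ is block diagonal. Its norm is $\max_a|(B^{(2)}\otimes I)x_a|$, where

$$x_a=p^{-1}(v_a^{(1)\top}\otimes I)Sv_a^{(0)},\qquad|x_a|\prec1.$$

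The rows $m\ne a$ are independent of $x_a$ and contribute $\prec(nw_1/p)^{1/2}\le p^{-\gamma}$. Since $|S|^2\le p$, part (a) shows that the row $m=a$ contributes $\prec p^{-3/2}(w_3\,p)^{1/2}=p^{-1/4}$.

For $j>2$, absorb the remaining tensor factors into $\mathcal K$ and use (i). The norm in (c) is thus $\prec p^{-\gamma}$ for every $j\ge2$.

Separately, (a) and (6) bound the Hilbert–Schmidt norm of $(B^{(1)}\otimes\cdots\otimes B^{(j)}\otimes I)S$. With (i), they show that the norm in (c) is $\prec p^{1/2-\gamma j}$. Use the first bound for $j\le1/\gamma$ and the second for $j>1/\gamma$. $\square$

### A.3 Proof of Lemma 4

The posterior depends only on the average $\bar y$ of the first $t$ observations, and $|\bar y|\le3\sqrt p$ outside a negligible event. Put $Q=\mathrm{Cov}_t(z)$, so that $tQ\preceq I$.

The ellipsoid $\{(z-\mathbb E_tz)^\top Q^{-1}(z-\mathbb E_tz)\le2p\}$ has posterior probability at least $1/2$ and volume at most $C^p\sqrt{\det Q}$. By (F3), the joint density of $(z,\bar y)$ is at most $C^pt^{p/2}$. Integrating it over these ellipsoids gives

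$$\mathbb P\big(\det(tQ)\le\delta^{2p},\ |\bar y|\le3\sqrt p\big)\le(C\delta)^p.$$

Fix a small absolute $\delta$. Outside a negligible event, at least $p/2$ eigenvalues of $tQ$ are at least $\delta^4$.

By Lemma 1(b), at least $3p/4$ eigenvalues of $H\Sigma H$ are at least $1/4$. The two corresponding eigenspaces intersect in dimension at least $p/4$. Therefore

$$t\operatorname{tr}(\mathrm{Cov}_t(\xi)\Sigma)=\operatorname{tr}(tQ\,H\Sigma H)\ge\delta^4p/16.$$

It remains to replace one $\xi$ by $u$. By (3), the Jacobian $J$ of $\xi\mapsto u$ satisfies $|J-I|\prec p^{1/4}$. Using $\mathrm{Cov}_t(\xi)\preceq I/t$ and then (F2),

$$t\,|\operatorname{tr}(\mathrm{Cov}_t(u-\xi,\xi)\Sigma)|\le|\Sigma|\,(\mathbb E_t|J-I|^2)^{1/2}\prec p^{3/4}.\qquad\square$$

### A.4 Proof of Lemma 7

We first bound the variation of the density. Let $e^{-W}$ be a smooth isotropic log-concave density. By Lovász and Vempala [2007, Theorem 5.14], $W(y)\le\min W+Cp$ for $|y|\le1/9$. Convexity then gives

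$$|\nabla W(z)|/9\le Cp+z^\top\nabla W(z).$$

Since $\mathbb Ez^\top\nabla W(z)=p$, we get $\int|\nabla e^{-W}|\le Cp$. By approximation and a linear change of variables, this bound on the total variation holds for any log-concave density with covariance $\succeq I$. The joint density $F$ of $(z_1,\dots,z_n)$ therefore has variation at most $Cnp$.

Let $J$ be the Jacobian of $(z_i)\mapsto G$. When all $|\xi_i|^2/p$ lie in $[1/2,2]$, every vector $x$ indexed by pairs satisfies

$$|J^\top x|^2=\sum_i\frac p{|\xi_i|^2}\,\big|H(I-X_iX_i^\top)B_i^\top x_{(i)}\big|^2,\qquad x_{(i)}=(x_{ij})_{j\ne i}.$$

Outside a negligible event, Lemma 2(b) gives $\|\Gamma-I\|=o(1)$, and hence $|B_iX_i|=o(1)$. It also gives $B_iH^2B_i^\top\succeq I/6$, because $\operatorname{tr}(H^2\Sigma)\ge3p/16$. So $JJ^\top\succeq cI$ outside a negligible event.

Let $\omega$ be a product of Lipschitz cutoffs in the variables $|\xi_i|^2/p$, $\|\Gamma-I\|$ and $\lambda_{\min}(JJ^\top)$. Choose them so that $\omega=1$ outside a negligible event and, on the support of $\omega$,

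$$|\xi_i|^2/p\in[1/2,2],\qquad\|\Gamma-I\|\le1/4,\qquad JJ^\top\succeq cI/2.$$

The vector field $U=\omega J^\top(JJ^\top)^{-1}e_{ij}$ has supremum and Lipschitz constant at most $p^C$. It satisfies $U\cdot\nabla(h\circ G)=\omega\,\partial_{ij}h(G)$. Thus

$$\mathbb E\,\omega\,\partial_{ij}h(G)=-\int h(G)\operatorname{div}(FU).$$

The measure $\operatorname{div}(FU)$ is carried by the support of $\omega$ and has total variation at most $p^C$. $\square$

## References

- J. Baik, G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- A. D. Barbour (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields* 84.
- P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
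- M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- S. Bubeck, J. Ding, R. Eldan and M. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.
- S. Bubeck and S. Ganguly (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*
- T. Cai, J. Fan and T. Jiang (2013). Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- R. Chen, A. Gittens and J. Tropp (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1.
- T. Courtade, M. Fathi and A. Pananjady (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. Henri Poincaré Probab. Stat.* 55.
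- C. Cutting, D. Paindaveine and T. Verdebout (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* 45.
- C. Cutting, D. Paindaveine and T. Verdebout (2022). Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. *Ann. Inst. Henri Poincaré Probab. Stat.* 58.
- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- B. Ebner, E. García-Portugués and T. Verdebout (2025). High-dimensional Sobolev tests on hyperspheres. Preprint.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- M. Fathi (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256.
- H. Jiang, Y. T. Lee and S. Vempala (2020). A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.
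- T. Jiang and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28.
- T. Jiang and T. Pham (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.
- B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.
- B. Klartag (2026). Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740.
- B. Klartag and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.
- T. Liu (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- T. Pham (2026). Exact detection threshold of the packing test. arXiv:2608.00445.
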